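# A Square-Root Law for Permutation Validation of Greedy Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation estimate of Magdon-Ismail and Mertsalov measures how much an algorithm overfits randomly permuted labels. For empirical risk minimization on balanced data, twice this estimate bounds the generalization error, up to $O(n^{-1/2})$. We show that this guarantee does not extend to the best-first, information-gain decision trees used in their experiments. For $K$ a power of two between $\sqrt n$ and $n/\ln^8 n$, we construct a balanced distribution on which the $K$-leaf tree has generalization error $\Omega(\sqrt{K/n})$, while its permutation estimate is $\widetilde O(K/n)$. The distribution depends on $n$ and $K$, and has polylogarithmically many uniform binary features. For a suitable $K$, selecting the tree size by the estimate costs $1/\mathrm{polylog}(n)$ in error, although the two-leaf tree is Bayes optimal. The square root is the worst case: for every balanced distribution in polynomial dimension, the generalization error is $\widetilde O(\sqrt{\text{estimate}}+n^{-1/4})$ with high probability.

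## 1 Introduction

Can one tell how much an algorithm has overfit by watching it fit noise? Let
$$D=\{(\mathbf x_i,y_i)\}_{i=1}^n$$
be an *iid* sample from a distribution on $\mathbb R^d\times\{\pm1\}$, and let $\bar y$ be the average label. The distribution is *balanced* if $\mathbb E[y]=0$. For a classifier $h$, write
$$e_{\rm in}(h)=\frac1n\sum_{i=1}^n(h(\mathbf x_i)-y_i)^2,\qquad e_{\rm out}(h)=\mathbb E[(h(\mathbf x)-y)^2],\qquad e_{\rm gen}=e_{\rm out}-e_{\rm in}.$$
Magdon-Ismail and Mertsalov (2011) rerun the algorithm with the labels rearranged by a random permutation $\pi$, obtain a classifier $g^\pi$, and estimate $e_{\rm gen}$ by
$$\widehat e_{\rm gen}=\mathbb E_\pi\Big[\frac2n\sum_{i=1}^n(y_{\pi_i}-\bar y)\,g^\pi(\mathbf x_i)\Big].$$
For empirical risk minimization over a model closed under negation, their bound states that with probability at least $1-\delta$,
$$e_{\rm out}(g)\le e_{\rm in}(g)+2\widehat e_{\rm gen}+4\bar y\,\mathbb E_\pi[\bar g^\pi]+O\Big(\sqrt{\tfrac1n\ln\tfrac1\delta}\Big).\tag{1}$$
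Here $\bar g^\pi$ is the average in-sample prediction, so the third term is of order $n^{-1/2}$ on balanced data.

The attraction of the estimate is that it can be computed for any algorithm. Its best classification results in that paper are for greedy decision trees, which (1) does not cover. We ask how much of (1) survives for these trees.

Here is the reason to expect trouble. A leaf holding $m$ random labels has a majority of about $\sqrt m$. So $k$ leaves of equal size overfit by about $\sqrt{k/n}$, and leaves of very unequal sizes overfit by much less. On noise, the information gain of a split is essentially independent of the size of the leaf. The greedy learner therefore has no preference for large leaves, and it spends almost all of its splits on tiny ones. On real data, a signal can lead it to leaves of equal size, even if that signal is useless for classification.

### 1.1 Our Results

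Let $g_k$ be the best-first information-gain tree with $k$ leaves (Section 2), and let $\widehat e_{\rm gen}(k)$ be its permutation estimate. A tilde hides powers of $\ln n$.

Our main tool is the order of the fit to noise (Theorem 2). With fair random labels and $\lceil\ln^{200}n\rceil$ uniform binary features, the expected in-sample advantage of $g_k$ over guessing is
$$\widetilde\Theta\Big(\frac1{\sqrt n}+\frac kn\Big),\qquad 1\le k\le n.$$
At $k\approx\sqrt n$ this is $\widetilde\Theta(n^{-1/2})$. A complete tree whose splits ignore the data achieves order $n^{-1/4}$.

On the same inputs, we construct balanced distributions, depending on $n$, for which $e_{\rm gen}$ is at least $\sqrt{\widehat e_{\rm gen}}$ up to logarithms (Theorem 3). We also prove a matching distribution-free upper bound (Theorem 5). Together they settle the following tradeoff. Consider high-probability bounds
$$e_{\rm out}(g_k)\le e_{\rm in}(g_k)+\lambda\,\widehat e_{\rm gen}(k)+r_n(\lambda)$$
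that hold for all $k$ and all balanced distributions in dimension $d\le n$. For $1\le\lambda\le n^{1/4}/\ln^{10}n$, the best possible remainder is
$$r_n(\lambda)=\widetilde\Theta(1/\lambda).\tag{2}$$
In particular, with the multiplier $2$ of (1), the remainder cannot decay like any power of $n$.

The failure carries over to model selection. On these distributions, minimizing $e_{\rm in}+\lambda\widehat e_{\rm gen}$ over the tree size gives excess error $\widetilde\Omega(1/\lambda)$, although $g_2$ is the Bayes classifier (Theorem 4). A weaker failure occurs with a single uniform feature and a distribution that does not depend on $n$: no choice of constants makes (1) true there (Theorem 1).

**Note to Practitioners.** Our lower bounds concern the exact average over all permutations, so sampling more permutations does not help. They are asymptotic, and we have not optimized the logarithmic exponents. They do not contradict (1), and they make no prediction about any particular benchmark.

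**Paper Outline.** Section 2 defines the learner and gives the one-feature example. Section 3 analyzes the learner on noise. Sections 4 and 5 prove the lower and upper bounds.

### 1.2 Related Work

Three lines of work are relevant.

(i) *Random-label penalties.* Rademacher penalties (Koltchinskii, 2001; Bartlett *et al.*, 2002) and their permutation analogues (Magdon-Ismail, 2010; Tolstikhin *et al.*, 2015) give valid bounds by maximizing over a whole class. Kääriäinen and Elomaa (2003) carry out this maximization over the prunings of a tree. Running the actual algorithm on permuted responses is also the basis of the covariance inflation criterion of Tibshirani and Knight (1999). Kearns *et al.* (1997) prove limitations of penalties that depend only on training error, model size and sample size. We know of no earlier bound, in either direction, that relates the permutation estimate of a greedy tree to its generalization error.

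(ii) *Greedy trees on signal.* Kearns and Mansour (1999) give guarantees under a weak learning assumption. Blanc *et al.* (2019, 2021) and Brutzkus *et al.* (2019) exhibit targets that greedy growth fits poorly. In our examples it finds the target at once.

(iii) *Greedy trees on noise.* The closest work concerns the end-cut preference: a split of a continuous noise feature tends to fall near an end of its range (Breiman *et al.*, 1984, Theorem 11.1; Ishwaran, 2015; Cattaneo *et al.*, 2022). Theorem 1 builds on this idea. Theorem 2 has a different cause, since its splits divide all large leaves almost evenly. The imbalance comes from the order in which leaves are chosen. This order is a form of invasion percolation (Wilkinson and Willemsen, 1983; Angel *et al.*, 2008) with dependent weights, and we borrow the comparison with threshold clusters from that subject.

## 2 The Permutation Estimate for Greedy Trees

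The learner starts with a single leaf. A *candidate* consists of a leaf and a test $x_j\le t$, where $t$ is an observed value of coordinate $j$ and both children contain examples. Suppose the leaf has $m$ examples with mean label $a$, and the children have $m_0,m_1$ examples with mean labels $a_0,a_1$. The *gain* is
$$G=mH(a)-m_0H(a_0)-m_1H(a_1),$$
where $H(a)$ is the entropy, in nats, of a sign with mean $a$. Section 5.1 treats the variant that ranks candidates by $G/m$.

Each step performs the candidate of largest gain. Ties are broken by a fixed order on the triples (region of the leaf, $j$, $t$). Growth stops at $k$ leaves, or when no candidate remains. Each leaf predicts its majority label, and a tied leaf predicts the label of its lowest-numbered example. The resulting classifier is $g_k$.

Let $m_v$ and $S_v$ be the size and the label sum of a node $v$. Put
$$A_k=\sum_{\text{leaves }v}|S_v|,\qquad\text{so that}\qquad e_{\rm in}(g_k)=2-\frac{2A_k}{n}.$$
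We write $A_k^\pi$ for the same quantity on permuted data.

Throughout, $\Lambda=\ln n$, $n$ is sufficiently large, and $c,C$ are positive absolute constants that may change between occurrences. *With high probability* (whp) means with probability tending to one as $n\to\infty$. An event is *negligible* if its probability is at most $e^{-c\Lambda^2}$.

**Lemma 1.**

(a) $0\le\widehat e_{\rm gen}(k)\le\frac4n\mathbb E_\pi A_k^\pi$, *and* $\frac1n\mathbb E_\pi A_k^\pi\le\frac12\widehat e_{\rm gen}(k)+|\bar y|$.

(b) *Let $V=m_0m_1(a_0-a_1)^2/m$. If $|a|<1$, then $V/2\le G\le V/(1-a^2)$.*

*Proof.* For (a), note that $\sum_i(y_{\pi_i}-\bar y)g_k^\pi(\mathbf x_i)=A_k^\pi-n\bar y\,\bar g_k^\pi$ and $|n\bar y\,\bar g_k^\pi|\le n|\bar y|\le A_k^\pi$.

For (b), we have $G=\sum_b m_b\,\mathrm{KL}(a_b\|a)$ and $V=\sum_bm_b(a_b-a)^2$. By Pinsker's inequality and the $\chi^2$ bound, each divergence lies between $(a_b-a)^2/2$ and $(a_b-a)^2/(1-a^2)$. ∎

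### 2.1 An Example with One Feature

**Theorem 1.** *For every $B>0$ there are an integer $K$ and a balanced distribution, with $x$ uniform on $[0,1]$, such that $\sqrt n\,\widehat e_{\rm gen}(K)\to0$ in probability and*
$$\liminf_{n\to\infty}\ \mathbb P\big[\sqrt n\,e_{\rm gen}(g_K)>B\big]\ge0.9 .$$

*Proof.* Let $K$ be a multiple of four. Divide $[0,1]$ into $K$ equal blocks, on which $\eta(x)=\mathbb E[y|x]$ takes the values $\frac12,0,-\frac12,0,\dots$ cyclically.

*Permuted data.* Averaged over $D$ and $\pi$, the permuted labels, read from left to right, are independent fair signs. We claim that after any fixed number of splits, one leaf holds all but $o_P(n)$ of the examples.

Suppose this holds before a step, and cut the large leaf at rank $un$. By Donsker's theorem, $V$ converges in law to $\beta(u)^2/(u(1-u))$, uniformly on compact subsets of $(0,1)$, where $\beta$ is a Brownian bridge. This limit is bounded on each compact subset. It is unbounded on $(0,1)$, by the law of the iterated logarithm. By Lemma 1(b), the best cut of the large leaf therefore removes $o_P(n)$ examples, which proves the claim.

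The centered labels sum to zero, so in $\sum_i(y_{\pi_i}-\bar y)g_K^\pi(x_i)$ we may subtract the large leaf's prediction from $g_K^\pi$. What remains is a sum over fewer than $K$ intervals of $o_P(n)$ examples, which is $o_P(\sqrt n)$. It is also at most $CK$ times the largest absolute partial sum of the labels, whose second moment is $O(n)$. Uniform integrability gives $\mathbb E\,\widehat e_{\rm gen}(K)=o(n^{-1/2})$, and $\widehat e_{\rm gen}(K)$ is nonnegative.

*Real data.* Consider the population gain on a union of at least two consecutive blocks, with $m_0,m_1$ now denoting masses. Its maximum is positive. Inside a block, its second derivative in the cut position is
$$\sum_b\frac{(\eta-a_b)^2}{m_b(1-a_b^2)},$$
which is positive wherever the gain is positive. So the maximum is attained only at block boundaries, as in Fayyad and Irani (1992). By convexity, the gain falls off at least linearly on both sides of a maximizing boundary. On a single block the population gain is zero.

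The empirical gain divided by $n$ converges uniformly to the population gain. By induction, each of the first $K-1$ cuts is within $o_P(1)$ of a new boundary. Near that boundary, $G/n$ is a smooth function of the normalized size and label sum of the left child. Moving the cut $j=o(n)$ examples away thus changes $G$ by a $j$-step random walk with negative drift, up to an error $o_P(j)$ uniformly in $j$. Hence each cut is within $O_P(1)$ examples of its boundary.

The central limit theorem now gives
$$\tfrac12\sqrt n\,e_{\rm gen}(g_K)\ \Rightarrow\ N_0+\sum_{i=1}^{K/2}|N_i|.$$
The $N_i$ with $i\ge1$ are independent $N(0,1/K)$ variables, one for each block with $\eta=0$. The other blocks contribute $N_0$, a centered normal variable with variance at most one. The limit has mean $\sqrt{K/2\pi}$ and variance at most $3$. Take $K$ large and apply Chebyshev's inequality. ∎

## 3 How Well Greedy Trees Fit Noise

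In this section and the next, $d=\lceil\Lambda^{200}\rceil$ and $\mathbf x$ is uniform on $\{\pm1\}^d$.

**Theorem 2.** *If the labels are fair signs independent of the inputs, then for $1\le k\le n$,*
$$c\big(\sqrt n+k/\Lambda^2\big)\ \le\ \mathbb E A_k\ \le\ C\big(\Lambda^4\sqrt n+\Lambda^{12}k\big).$$

The lower bound follows from $A_k\ge|\sum_iy_i|$ and Lemma 7 in Section 5, because the inputs are distinct whp.

For the upper bound, we call a node *open* if its best gain reaches a certain threshold. The learner exhausts all available open nodes before it splits any other. We set the threshold so that a node is open with probability just above $1/\sqrt2$. At that value, the sum of the square roots of the sizes of open nodes is roughly conserved from one level to the next. Splitting a node of size $m$ then commits the learner, on average, to about $\sqrt m$ further splits, up to logarithms.

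### 3.1 A Gaussian Model for the Gains

Let $L$ be the largest integer with $n2^{-L}\ge\Lambda^{12}$, so that $L+1\le\frac32\Lambda$. Grow the *full tree* to depth $L$ by splitting every node $v$ on its own best free feature $j(v)$. A feature is free if it is not fixed in the subcube $v$, and a split with an empty child is given gain zero. Nodes are indexed by binary strings, and $v0$ is the child with $x_{j(v)}=+1$. Put $\mu_v=n2^{-|v|}$.

The *table* of $v$ records its subcube and, for each free $j$, the four counts of $(y_i,x_{ij})$ among the examples in $v$. The table is *regular* if every count is within $\Lambda\sqrt{\mu_v}$ of $\mu_v/4$. There are $e^{O(\Lambda\ln\Lambda)}$ subcubes with at most $L+1$ fixed coordinates. By Bernstein's inequality, all tables are regular outside a negligible event.

We use two classical facts. First, a hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Second, let $\xi$ be the standardization of a sum of independent Bernoulli variables with variance $\sigma^2\ge1$. Then Cramér's estimate
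$$\mathbb P[\pm\xi\ge x]=(1-\Phi(x))\big(1+O((1+x^3)/\sigma)\big),\qquad0\le x\le\sigma^{1/3},\tag{3}$$
holds with an absolute constant, where $\Phi$ is the normal distribution function (see Chen *et al.*, 2013).

Let $Z_\emptyset$ and $W_v$, for $|v|<L$, be independent standard normal vectors in $\mathbb R^d$. Define
$$Z_{v0}=\frac{Z_v+W_v}{\sqrt2},\qquad Z_{v1}=\frac{Z_v-W_v}{\sqrt2}.$$
Each $Z_v$ is standard normal, and the $d$ coordinate processes are independent. Within one coordinate, two nodes have correlation $2^{-t/2}$ if one is the other's descendant $t$ levels down. Otherwise they are uncorrelated.

The next lemma is a dyadic quantile coupling in the manner of Komlós *et al.* (1975). Put $\varepsilon=\Lambda^{-3/2}$.

**Lemma 2.** *The tables can be coupled with these vectors so that:*

(a) *the tables of the children of $v$ are functions of the table of $v$, of $W_v$, and of independent auxiliary randomness attached to $v$;*

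(b) *on an event $\mathcal E$ with negligible complement, all tables are regular, and the gain of every free feature $j$ at every node $v$ satisfies $|G_{v,j}-Z_{v,j}^2/2|\le\varepsilon$.*

*Proof.* Define
$$z_{v,j}=\mu_v^{-1/2}\sum_{i\in v}y_ix_{ij},\qquad w_{v,j}=\mu_v^{-1/2}\sum_{i\in v}y_i\,x_{ij(v)}\,x_{ij}.$$
For free $j\ne j(v)$, the values of $z$ at the two children are $(z_{v,j}\pm w_{v,j})/\sqrt2$.

Condition on the tables down to depth $\ell$, on the labels, and on the coordinates tested along each example's path to depth $\ell+1$. The remaining entries form blocks $(x_{ij}:i\in v,\ y_i=b)$, indexed by a node $v$ of depth $\ell$, a label $b$ and a free $j\neq j(v)$. The conditioning fixes the sum of each block and imposes nothing else on it, because the earlier tables are determined by these sums and the revealed entries. So the blocks are independent and uniformly arranged. The tables therefore form a branching Markov chain, whose transitions are given by independent hypergeometric counts, one for each block.

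Suppose the table of $v$ is regular. Consider one label class, of size $M$, on which $x_{j(v)}$ and $x_j$ have sums $s$ and $s'$. The sum of $x_{ij(v)}x_{ij}$ over this class has conditional mean and variance
$$\frac{ss'}M=O(\Lambda^2),\qquad\frac{(M-s^2/M)(M-s'^2/M)}{M-1}=M+O(\Lambda^2).$$
Since $\mu_v\ge\Lambda^{12}$, it follows that $w_{v,j}$ has mean $O(\Lambda^{-4})$ and variance $1+O(\Lambda^{-5})$. It is an affine function of a difference of two independent hypergeometric variables. So (3) applies to its standardization, with $\sigma\ge c\Lambda^6$.

Generate $w_{v,j}$ as the $\Phi(W_{v,j})$-quantile of its conditional law, and complete the children's tables with the auxiliary randomness. At the root, first draw the labels, and then generate $z_{\emptyset,j}$ from $Z_{\emptyset,j}$ in the same way.

Shifting $x\ge-1$ to the right by $t>0$ shrinks $1-\Phi(x)$ by a factor of at least $1+ct$. Hence (3) gives $|w_{v,j}-W_{v,j}|=O(\Lambda^{-3})$ whenever the table is regular and $|W_{v,j}|\le\Lambda$. The same holds at the root. Let $\mathcal E$ be the event that all tables are regular and all coordinates of $Z_\emptyset$ and the $W_v$ are at most $\Lambda$ in absolute value. Inherited errors shrink by a factor $\sqrt2$ at each level, so on $\mathcal E$ we have $|z_{v,j}-Z_{v,j}|=O(\Lambda^{-3})$. Regularity also gives $|z_{v,j}|\le4\Lambda$.

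Finally, let $\alpha,\beta,\gamma$ be the means of $y,x_j,yx_j$ in $v$. Each is $O(\Lambda/\sqrt{\mu_v})$. Expanding the mutual information around the uniform table gives
$$\frac{G_{v,j}}{m_v}=\frac{\alpha^2+\beta^2+\gamma^2}2-\frac{\alpha^2}2-\frac{\beta^2}2+O(\Lambda^3\mu_v^{-3/2}).$$
Thus $G_{v,j}=z_{v,j}^2/2+O(\Lambda^{-3})=Z_{v,j}^2/2+O(\Lambda^{-2})$. ∎

### 3.2 Open Nodes

Let $p(t)=\mathbb P[Z^2/2\ge t]$ for a standard normal $Z$. Choose $\theta$ so that
$$1-e^{-dp(\theta)}=\frac{1+2/\Lambda}{\sqrt2}.$$
The usual normal tail estimates give $\theta\sim\ln d$, $e^{-\theta}\le C\sqrt\theta/d$ and $dp(\theta\pm\varepsilon)=dp(\theta)+O(\varepsilon)$. We call a node $v$:

- *open* if its best gain is at least $\theta$;
- *surely open* if $Z_{v,j}^2/2\ge\theta+\varepsilon$ for some free $j$;
- *possibly open* if $Z_{v,j}^2/2\ge\theta-\varepsilon$ for some $j\le d$. We then say that coordinate $j$ *marks* $v$.

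On $\mathcal E$, surely open nodes are open, and open nodes are possibly open.

**Lemma 3.** *Let $E$ be a set of $t\ge2$ nodes contained in the union of two paths from the root. A given coordinate marks all of $E$ with probability at most $C\sqrt\theta\,d^{-1}(2\Lambda^{-1.9})^t$.*

*Proof.* If it does, one of the $2^t$ signed sums of the $Z_{v,j}$, $v\in E$, is at least $t\sqrt{2(\theta-\varepsilon)}$. The correlation matrix has row sums at most $1+3\sum_{i\ge1}2^{-i/2}<9$, and off-diagonal entries at most $1/\sqrt2$. So each signed sum has variance at most $t\omega$, where $\omega=\min\{9,\,1+(t-1)/\sqrt2\}$. The probability is therefore at most $2^te^{-(\theta-\varepsilon)t/\omega}$. To finish, use
$$t/\omega\ge\max\{1.17,\,t/9\}\ge1+t/100,\qquad e^{-(\theta-\varepsilon)/100}\le\Lambda^{-1.9}.\qquad∎$$

The next lemma shows that open nodes keep appearing, whichever leaves the learner chooses.

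**Lemma 4.** *There is a set of "typical" vectors, which contains every $Z_v$ outside a negligible event, with the following property. Given the table of $v$ and a typical $Z_v$, each child of $v$ is surely open with probability at least $(1+1/\Lambda)/\sqrt2$.*

*Proof.* For a standard normal $W$, let
$$\psi(z)=\mathbf 1\{z^2/2\le\theta\}\ \mathbb P\big[(z+W)^2/4\ge\theta+\varepsilon\big].$$
Then $\psi\le2e^{-(\sqrt2-1)^2\theta}\le\Lambda^{-33}$. Lemma 3, applied to a parent and its child, gives
$$d\,\mathbb E\psi(Z)=dp(\theta+\varepsilon)-O(\sqrt\theta\,\Lambda^{-3.8})=dp(\theta)+O(\varepsilon).$$
Call $Z_v$ typical if $\sum_j\psi(Z_{v,j})\ge d\,\mathbb E\psi(Z)-\varepsilon$. The sum has variance $O(\Lambda^{-33})$, so by Bernstein's inequality this fails with probability at most $e^{-c\Lambda^{30}}$. A union bound covers all nodes.

Removing the at most $L$ features that are not free in a child lowers the sum by at most $L\Lambda^{-33}$. The coordinates of $W_v$ are independent and symmetric. So either child is surely open with probability at least $1-e^{-dp(\theta)+O(\varepsilon)}$. The lemma follows because $\varepsilon=o(1/\Lambda)$. ∎

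We also need to know that no open cluster is too heavy. Let $Y(v)$ be the sum of $\sqrt{\mu_u}$ over those nodes $u$, equal to or below $v$, for which every node on the path from $v$ to $u$ is possibly open.

**Lemma 5.** $\mathbb E\max_vY(v)\le C\Lambda^{3/2}\sqrt n$.

*Proof.* Let $B$ be contained in the union of two paths from the root, so that $|B|\le3\Lambda$. We first show that
$$\mathbb P[\text{all nodes of }B\text{ are possibly open}]\le C\,2^{-|B|/2}.\tag{4}$$

Replace the $d$ coordinates by a Poisson number of coordinates with mean $d$. This number is at least $d$ with probability at least $1/3$, so it suffices to prove (4) after the replacement. For nonempty $E\subseteq B$, let $N_E$ count the coordinates whose marked set in $B$ is exactly $E$. The $N_E$ are independent Poisson variables, with means $\nu_E$, say. By Lemma 3,
$$\sum_{|E|\ge2}2^{|E|}\nu_E\le C\sqrt\theta\sum_{t\ge2}(12\Lambda^{-0.9})^t=o(1).$$

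The events $N_{\{v\}}\ge1$ are independent. Each has probability at most $s=1-e^{-dp(\theta-\varepsilon)}$, and $\frac12\le s\le(1+3/\Lambda)/\sqrt2$. Sets with two or more nodes cover at most $\sum_{|E|\ge2}|E|N_E$ nodes, and the rest must be covered by singletons. So the probability that $B$ is covered is at most
$$\mathbb E\,s^{|B|-\sum_{|E|\ge2}|E|N_E}\le s^{|B|}\exp\Big(\sum_{|E|\ge2}2^{|E|}\nu_E\Big)\le C\,2^{-|B|/2}.$$
This proves (4).

Now expand $Y(v)^2$ as a sum over pairs $u,u'$. Suppose their last common ancestor is $a$ levels below $v$, and they lie $b$ and $b'$ levels below that ancestor. There are at most $2^{a+b+b'}$ such pairs. Each has weight $\mu_v2^{-a-(b+b')/2}$, and by (4) each is counted with probability at most $C2^{-(a+b+b')/2}$. Hence
$$\mathbb EY(v)^2\le C\mu_v\sum_{a,b,b'\le L}2^{-a/2}\le C\Lambda^2\mu_v.$$
Since $\sum_v\mu_v=(L+1)n$, we get $\mathbb E\max_vY(v)^2\le C\Lambda^3n$. ∎

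### 3.3 Proof of Theorem 2

It remains to prove the upper bound. Explore the full tree by repeatedly splitting the best available node of depth less than $L$, with the learner's tie rule. Let $v_1,\dots,v_\kappa$ be the first $\kappa=\min\{k,2^L-1\}$ nodes split, and put
$$Q=\sum_{t\le\kappa}\sqrt{\mu_{v_t}}.$$

Suppose all tables are regular. Deeper splits do not alter the order of the shallow ones, so the learner's splits of depth less than $L$ form an initial segment of this sequence. Such a split at $v$ increases $A$ by at most $|S_{v0}|+|S_{v1}|\le4\Lambda\sqrt{\mu_v}$. Any other split increases $A$ by at most the size of the leaf, which is at most $4\Lambda^{12}$. So
$$A_k\le4\Lambda(\sqrt n+Q)+4\Lambda^{12}k.\tag{5}$$
Since $Q$ depends only on the tables, we may bound its mean under the coupling of Lemma 2.

Let $R$ be the sum of $\sqrt{\mu_u}$ over the surely open children $u$ of $v_1,\dots,v_\kappa$. The node $v_t$, its table and $Z_{v_t}$ are determined by the initial randomness and the randomness attached to $v_1,\dots,v_{t-1}$. Given these, $W_{v_t}$ is still standard normal. Each of the two children has weight $\sqrt{\mu_{v_t}/2}$, so Lemma 4 gives
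$$\mathbb ER\ge(1+1/\Lambda)\,\mathbb EQ-1.\tag{6}$$
The last term absorbs the negligible event that some node is atypical.

On $\mathcal E$, every node counted in $R$ is open. These nodes are of three kinds.

1. Nodes among $v_1,\dots,v_\kappa$. They contribute at most $Q$.
2. Nodes of depth $L$. They contribute at most $3k\Lambda^6$.
3. Nodes of depth less than $L$ that are still waiting to be split.

To bound the third kind, consider the last step at which a node that was not open was split. No open node of depth less than $L$ was waiting at that step, since it would have been preferred. All later splits are of open nodes. So every node of the third kind is joined by an open path to one of the two children created at that step. If there was no such step, it is joined in this way to the root. The third kind therefore contributes at most $2\max_vY(v)$.

Lemma 5 now gives
$$\mathbb ER\le\mathbb EQ+3k\Lambda^6+C\Lambda^{3/2}\sqrt n.$$
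Comparing with (6) yields $\mathbb EQ\le C(\Lambda^7k+\Lambda^{5/2}\sqrt n)$. Substitute this into (5), and use $A_k\le n$ on the negligible event that some table is irregular. ∎

## 4 Lower Bounding the Out-Sample Error

We now add a signal that leads the learner to $K$ leaves of equal size, half of which are almost pure noise. Let $K=2^r$ with $\Lambda\le K\le n/\Lambda^8$, and let $\rho=\sqrt{K/n}$. Put
$$\chi(\mathbf x)=x_2x_3\cdots x_r,\qquad\varphi(\mathbf x)=\frac14+\sum_{j=2}^r\beta_jx_j,\qquad\beta_j=\frac j{8r^2},$$
so that $\frac18\le\varphi\le\frac38$. Define the distribution $P_K$ by
$$\eta(\mathbf x)=\mathbb E[y|\mathbf x]=x_1\Big(\rho+\frac{1+\chi(\mathbf x)}2\,\varphi(\mathbf x)\Big).$$
It is balanced, it satisfies $\rho\le|\eta|\le\frac12$, and its Bayes classifier is $f(\mathbf x)=x_1$.

### 4.1 Failure of Validation

**Theorem 3.** *Under $P_K$, whp $g_2=f$ and*
$$e_{\rm gen}(g_K)\ge c\sqrt{\frac Kn},\qquad\widehat e_{\rm gen}(K)\le\frac{\Lambda^5}{\sqrt n}+\Lambda^{13}\frac Kn .$$

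The $K$ subcubes that fix $x_1,\dots,x_r$ are called *cells*. The $K/2$ cells with $\chi=-1$ are *weak*. For a cell $v$, let $T_v=\sum_{i\in v}y_if(\mathbf x_i)$. It has nonnegative mean, and variance at most $n/K=\rho^{-2}$. In a weak cell, $\rho T_v$ converges in law to $N(1,1)$.

If the functions $F_v$ are 1-Lipschitz, changing one example changes $\sum_vF_v(T_v)$ by at most two. McDiarmid's inequality and $K\to\infty$ therefore give
$$\sum_vF_v(T_v)-\mathbb E\sum_vF_v(T_v)=O_P(\sqrt n)=o_P(n\rho).\tag{7}$$
Note that $n\rho=K/\rho$.

**Lemma 6.** *There is an absolute constant $c_0>0$ such that whp $g_2=f$, the leaves of $g_K$ are the cells, and $e_{\rm in}(g_K)\le e_{\rm in}(f)-c_0\rho$.*

*Proof.* Consider all subcubes with at most $r+1$ fixed coordinates. By Bernstein's inequality, outside a negligible event each has size within a factor two of its expected size $\mu$, and mean label within $C\Lambda/\sqrt\mu$ of its population mean. Here $\mu\ge\Lambda^8/2$. By Lemma 1(b), a split into two such subcubes with equal population means has gain $O(\Lambda^2)$.

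At the root, this applies to every feature except $x_1$. The two halves defined by $x_1$ have population means of opposite signs and absolute value at least $1/16$. So $x_1$ is chosen first, and $g_2=f$.

Next, consider a leaf that fixes $x_1$, fixes no coordinate beyond $r$, and leaves a nonempty set $F\subseteq\{2,\dots,r\}$ free. For $j\in F$, the coefficient of $x_j$ in the multilinear expansion of $x_1\eta$ on this leaf is
$$\frac{\beta_j}2\ \text{ if }|F|\ge3,\qquad\frac{\beta_j\pm\beta_{j'}}2\ \text{ if }F=\{j,j'\},\qquad\frac{\beta_j\pm\varphi_0}2\ \text{ if }F=\{j\}.$$
Here $\varphi_0\ge\beta_j+\frac18$ is the mean of $\varphi$ on the leaf. In each case the absolute value is at least $1/(16r^2)$, while the sampling error is $O(\Lambda^{-3})$. So splitting on $x_j$ has gain at least $c\mu/r^4\ge c\Lambda^4$. This beats every split on a coordinate beyond $r$, in every leaf. The learner therefore uses only $x_1,\dots,x_r$ until all cells have been formed.

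At that point,
$$e_{\rm in}(f)-e_{\rm in}(g_K)=\frac4n\sum_v(-T_v)_+ .$$
Each weak cell contributes at least $c/\rho$ to the mean of the sum, and (7) finishes the proof. ∎

*Proof of Theorem 3.* We have $e_{\rm out}(g_K)\ge e_{\rm out}(f)$ and $e_{\rm gen}(f)=O_P(n^{-1/2})=o_P(\rho)$. So Lemma 6 gives $e_{\rm gen}(g_K)\ge c_0\rho/2$ whp.

Let $P_0$ be the noise distribution of Theorem 2. Under $P_0$, permuting the labels does not change the law of the data. By Lemma 1(a), Theorem 2 and Markov's inequality, the claimed bound on $\widehat e_{\rm gen}(K)$ fails with $P_0$-probability $O(1/\Lambda)$.

The failure event $\mathcal F$ depends only on the inputs and the number $N$ of positive labels. Under both distributions the inputs have the same law, and $N$ is Binomial$(n,\frac12)$. Under $P_K$, given the inputs, $N$ is a sum of independent Bernoulli variables with parameters in $[\frac14,\frac34]$, so each value has probability at most $C/\sqrt n$. Under $P_0$, given the inputs, each value within $t\sqrt n$ of $n/2$ has probability at least $c_t/\sqrt n$, where $c_t>0$ depends only on $t$. Hence
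$$P_K[\mathcal F]\le\frac C{c_t}\,P_0[\mathcal F]+\frac1{4t^2}.$$
Let $n\to\infty$, and then $t\to\infty$. ∎

**Corollary 1.** *Let $1\le\lambda\le n^{1/4}/\Lambda^{10}$, and choose a power of two $K$ with $\frac12\le\lambda\Lambda^{14}\rho\le1$. Under $P_K$, whp $\lambda\widehat e_{\rm gen}(K)\le3\rho/\Lambda$ and*
$$e_{\rm out}(g_K)\ge e_{\rm in}(g_K)+\lambda\widehat e_{\rm gen}(K)+\frac c{\lambda\Lambda^{14}}.$$

*Proof.* Such a $K$ exists and lies between $n^{1/3}$ and $n/\Lambda^{28}$. By Theorem 3, whp
$$\frac{\lambda\widehat e_{\rm gen}(K)}\rho\le\frac{2\lambda^2\Lambda^{19}}{\sqrt n}+\lambda\Lambda^{13}\rho\le\frac3\Lambda,$$
while $e_{\rm gen}(g_K)\ge c\rho$. ∎

### 4.2 Failure of Model Selection

A biased estimate could still rank the models correctly. This one does not.

**Theorem 4.** *Let $\lambda$ and $K$ be as in Corollary 1, and let $\hat k$ minimize $e_{\rm in}(g_k)+\lambda\widehat e_{\rm gen}(k)$ over $1\le k\le n$. Under $P_K$, whp $g_2$ is the Bayes classifier and*
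$$e_{\rm out}(g_{\hat k})\ge e_{\rm out}(g_2)+\frac c{\lambda\Lambda^{14}}.$$

*Proof.* For any classifier $h$,
$$e_{\rm out}(h)-e_{\rm out}(f)=4\,\mathbb E\big[|\eta|\mathbf 1\{h\ne f\}\big]\ge4\rho\,\mathbb P[h\ne f].$$
So it suffices to show that whp $g_{\hat k}$ differs from $f$ on a constant fraction of the cube. We work on the event of Lemma 6.

*Trees with at most $K$ leaves.* Compare $\hat k$ with $K$. The penalty is nonnegative, so Lemma 6 and Corollary 1 give $e_{\rm in}(g_{\hat k})\le e_{\rm in}(f)-c_0\rho/2$ whp. If $\hat k\le K$, then $g_{\hat k}$ is constant on each cell. Let $J$ be the set of cells on which it differs from $f$. For any $M>0$,
$$\frac{c_0n\rho}8\le\sum_{v\in J}(-T_v)\le\frac{M|J|}\rho+\sum_v\Big(-T_v-\frac M\rho\Big)_+ .$$
Each term of the last sum is at most $\rho(T_v-\mathbb ET_v)^2/M$, so the sum has mean at most $n\rho/M$. Take $M=32/c_0$. By (7), the sum is at most $c_0n\rho/16$ whp. It follows that $|J|\ge cK$.

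*Trees with more than $K$ leaves.* Let $g_k'$ be obtained by running the learner from the partition into cells. On the event of Lemma 6, $g_k'=g_k$ for all $k\ge K$. We analyze $g'_k$ without conditioning on that event.

Condition on the inputs, which whp occupy every cell, and on the label vector of each cell up to an overall sign. These signs are conditionally independent. Reversing the sign of one cell changes no gain. It therefore negates $g_k'$ on that cell and changes nothing elsewhere.

Call a weak cell *ambiguous* if $|T_v|\le1/\rho$. Applying (7) to $(1/\rho-|T_v|)_+$ shows that whp there are at least $cK$ ambiguous cells. In such a cell, the probabilities of the two signs have ratio at most
$$\Big(\frac{1+\rho}{1-\rho}\Big)^{1/\rho}\le e^3.$$
For at least one of the signs, $g_k'$ differs from $f$ on at least half of the cell. By Hoeffding's inequality, $g'_k$ differs from $f$ on a constant fraction of the cube, except with conditional probability $e^{-cK}$. Since $K\ge n^{1/3}$, a union bound covers all $k\le n$. ∎

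**Remarks.** The selection problem itself is easy. A tree grown on half of the data still has $g_2=f$ whp. Choosing its size on the other half then gives excess error $O(\sqrt{\Lambda/n})$ whp, by Hoeffding's inequality.

## 5 A Matching Upper Bound

We return to arbitrary distributions on $\mathbb R^d\times\{\pm1\}$, with arbitrary $d$.

**Theorem 5.** *With probability at least $1-\delta$, for all $k$ simultaneously,*
$$e_{\rm gen}(g_k)\le C\ln^{3/2}(nd)\sqrt{\widehat e_{\rm gen}(k)+|\bar y|+\tfrac1n}+C\sqrt{\tfrac1n\ln\tfrac1\delta}.$$

The point is that the learner cannot waste nearly all of its splits, whatever the inputs. If it did, most leaves would have label sum zero, and we show that this would give too short a description of the labels.

**Lemma 7.** *Fix any data set. Let $\kappa$ be the smaller of $k$ and the number of distinct inputs. Then*
$$\kappa\le C\Lambda\ln(nd)\,\big(\mathbb E_\pi A_k^\pi+1\big).$$

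*Proof.* For every arrangement of the labels, the tree has exactly $\kappa$ leaves. Put $\alpha=2\mathbb E_\pi A_k^\pi+1$. At least half of the arrangements have $A_k\le\alpha$. We bound the number of these arrangements from above.

Consider a step that splits a leaf of size $m$ and label sum $S$. Let the smaller child (the left one, if the sizes are equal) have size $m_0$ and label sum $s$. Call the step *silent* if $s=0$ and $|S|m_0/m\le\frac12$, and *loud* otherwise.

*There are few loud steps.* The potential $\sum_{\text{leaves }v}|S_v|\ln(n/m_v)$ starts at zero and ends at no more than $\alpha\Lambda$. A step increases it by at least
$$|s|\ln\frac m{m_0}+|S-s|\ln\frac m{m-m_0}\ \ge\ 0.$$
This is at least $\ln2$ if $s\ne0$, and at least $|S|m_0/m$ if $s=0$. So each loud step adds at least $\frac12$, and there are at most $2\alpha\Lambda$ loud steps.

*Silent steps can be predicted.* For each candidate, let $\underline G$ be its smallest gain over all labelings of its leaf with the given label sum. This can be computed from the inputs, the current leaves and their sums.

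We claim that $G=\underline G$ for the candidate chosen in a silent step. As a function of $s$,
$$V=w\,(s-Sm_0/m)^2,\qquad w=\frac m{m_0(m-m_0)}.$$
In a silent step $m_0$ is even. So $|S|/m\le\frac14$, and every other feasible value of $s$ has $|s|\ge2$. By Lemma 1(b), the gain is at most $4w/15$ at $s=0$ and at least $9w/8$ at the other values. This proves the claim.

For all candidates, $\underline G\le G$. The chosen candidate is the first maximizer of $G$ in the tie order, so in a silent step it is also the first maximizer of $\underline G$. The sums of its children are $0$ and $S$.

*Counting.* The root sum is known. So the final leaves and their sums can be reconstructed from a list that gives the time, leaf, test and value of $s$ for each loud step. An entry has at most $(nd)^6$ possible values, including a blank. Hence there are at most $(nd)^{12\alpha\Lambda}$ outcomes.

In each outcome at least $\kappa-\alpha$ leaves have sum zero, and at most half of the labelings of a nonempty leaf have sum zero. So at most $(nd)^{12\alpha\Lambda}2^{n-\kappa+\alpha}$ arrangements have $A_k\le\alpha$.

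The total number of arrangements is at least $e^{nH(\bar y)}/(n+1)\ge2^ne^{-n\bar y^2}/(n+1)$. Also $n\bar y^2\le n|\bar y|\le\alpha$. Therefore
$$\frac{2^ne^{-\alpha}}{2(n+1)}\le(nd)^{12\alpha\Lambda}\,2^{n-\kappa+\alpha}.$$
Taking logarithms proves the lemma. ∎

*Proof of Theorem 5.* Trees with $\kappa\le n$ leaves induce at most $(Cnd)^{2\kappa}$ dichotomies on $2n$ points. Apply the inequality of Vapnik and Chervonenkis (1971), with a union bound over $\kappa$. With probability at least $1-\delta$, every tree with $\kappa\le n$ leaves satisfies
$$e_{\rm gen}\le C\sqrt{\frac{\kappa\ln(nd)+\ln(1/\delta)}n}.$$
The number of leaves of $g_k$ is the $\kappa$ of Lemma 7. Substitute that lemma, and then Lemma 1(a). ∎

**Corollary 2.** *For every balanced distribution, with probability at least $1-2/n$, for all $k$ and all $\lambda\ge1$,*
$$e_{\rm out}(g_k)\le e_{\rm in}(g_k)+\lambda\widehat e_{\rm gen}(k)+C\ln^3(nd)\Big(\frac1\lambda+n^{-1/4}\Big).$$

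*Proof.* Take $\delta=1/n$ in Theorem 5. By Hoeffding's inequality, $|\bar y|\le C\sqrt{\Lambda/n}$ with probability at least $1-1/n$. Now use $b\sqrt x\le\lambda x+b^2/(4\lambda)$. ∎

Corollaries 1 and 2 together give (2). For $K\ge\sqrt n$, Theorem 3 also shows that $P_K$ attains the bound of Theorem 5 up to a power of $\ln n$.

### 5.1 Extension to Unweighted Gain

Magdon-Ismail and Mertsalov do not say whether the gain is weighted by the size of the leaf. All of our results also hold when candidates are ranked by $G/m$.

The proofs of Theorem 1, Theorem 4 and Lemma 7 are unaffected. In Lemma 6, the two priorities being compared become $\Omega(\Lambda^{-4})$ and $O(\Lambda^{-6})$. Only the bound on $Q$ in Theorem 2 needs a new argument.

Outside a negligible event, every $Z_v$ has more than $L$ coordinates of absolute value at least two. On $\mathcal E$, every best gain in the full tree then lies between $1$ and $C\Lambda^2$. So there is an integer $b$, with $2^b=O(\Lambda^2)$, such that every node outranks all nodes that are $b$ or more levels higher.

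Suppose two nodes of the same depth $\ell<L$ are waiting at the end of the exploration. Consider the two paths that lead to them from the children of their last common ancestor. If these paths have more than $b$ nodes each, the lowest-ranked node on them is not a waiting endpoint, so it has been split. But at that time a higher-ranked node on the other path was available, which is a contradiction. So at most $2^b$ nodes wait at each depth.

Let $N_\ell$ be the number of splits at depth $\ell$. Then $2N_\ell\le N_{\ell+1}+2^b$ for $\ell<L-1$, and $N_{L-1}\le k$. Hence $N_\ell\le2^b+k2^{\ell+1-L}$. This gives $Q\le C(\Lambda^2\sqrt n+\Lambda^6k)$, which suffices in (5).

## 6 Discussion

An empirical risk minimizer searches the same hypotheses whatever the labels are. A greedy learner reaches different trees on real and on permuted labels, and the trees it reaches on permuted labels can be far less prone to overfit. For best-first information-gain trees on balanced data, the worst-case loss is a square root, up to logarithmic factors and an additive $\widetilde O(n^{-1/4})$.

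Our sharp lower bounds use a growing number of features and distributions that depend on $n$. With one feature, we have ruled out only bounds of the form (1) with constant coefficients. We do not know whether Theorem 2 holds for a fixed number of continuous features, or whether the failure of model selection in Theorem 4 can occur for a single fixed balanced distribution.
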